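# A SHORT PROOF OF MEAN CONSISTENCY FOR THE PIGEONHOLE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

The pigeonhole bootstrap draws the rows and the columns of an incomplete data matrix independently, with replacement. Owen [*Ann. Appl. Statist.* **1** (2007) 386–411] proved that its variance estimate for the grand mean has vanishing relative bias under crossed random effects, allowing both imbalance and unequal variances. We give a short proof, with the same hypotheses, the same rate and explicit constants. The proof centers the bootstrap weights instead of the data. One then sees that, up to a uniformly small relative error, the bootstrap counts each covariance between observations once and each variance three times. No coefficient of any variance component has to be computed.

**1. Introduction.** When customers rate movies, two ratings may be correlated because they share a customer or because they share a movie. Resampling the ratings one at a time misses both kinds of correlation. McCullagh (2000) showed that no resampling scheme in a broad class gets the variance of the mean exactly right for such data. He also found that resampling rows and columns separately comes close in balanced, homoscedastic layouts.

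Owen (2007) named this method the pigeonhole bootstrap and removed both restrictions. His main result, Theorem 4 of that paper, bounds the relative bias of the variance estimate by $O(\epsilon_N)$, where $\epsilon_N$ depends only on which cells are observed. The proof finds the bootstrap variance of a total and converts it to three sums of squared residuals. It then expands each sum in each kind of random effect. The outcome is an exact coefficient for every variance component (his Theorem 3), and these coefficients are finally approximated.

The closest later work, and the most economical treatment that we know of, is Owen and Eckles (2012). They allow any number of factors and replace resampling by products of independent weights. The weights streamline the bootstrap calculation, but the plan is similar. They center the data, express the exact coefficients through counts of matching pairs and triples of observations, and then approximate the result. From their paper we take the description of this bootstrap by product weights, the use of second moments of those weights, and the imbalance measure called $\delta$ below.

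Our proof dispenses with the coefficients. The covariance matrix of the data has nonnegative entries, and they vanish unless the two observations share a row or a column. Centering the data destroys both properties. Centering the weights produces the same statistic and leaves both properties available. The expected bootstrap variance and the true variance are then sums over the same pairs of observations, and a single entrywise bound compares them.

The ingredients are familiar. Summing over pairs that share a row or column is the idea behind the two-way clustered variance of Cameron, Gelbach and Miller (2011), which Yap (2024) studies for heterogeneous clusters. Pairing the matrix of a quadratic estimator with the data covariance is a standard way to find its mean; Yap (2026) applies it to clustered data. For exchangeable arrays, distributional results on the pigeonhole bootstrap appear in Davezies, D'Haultfœuille and Guyonvarch (2018) and Menzel (2021). Exchangeability is not assumed here.

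The paper is arranged as follows. Section 2 gives the model and Section 3 the one lemma that we need. Section 4.1 completes the proof of mean consistency, and nothing after it is needed for that result. Section 4.2 recovers Owen's exact coefficients from the same lemma. Section 4.3 shows that the delta method approximation built into his variance estimate can be removed, with the proof in the Appendix. Section 5 has a discussion.

**2. Notation.** There are $R$ rows and $C$ columns. The observations $X_1,\dots,X_N$ occupy distinct, nonrandom cells $(I_\ell,J_\ell)$. Row $i$ holds $n_{i\bullet}$ of them and column $j$ holds $n_{\bullet j}$. For observations $\ell$ and $k$, put
$$A_{\ell k}=1_{I_\ell=I_k}\quad\text{and}\quad B_{\ell k}=1_{J_\ell=J_k},$$
so that $A_{\ell k}B_{\ell k}=1_{\ell=k}$. We call $\ell$ and $k$ *neighbors* if they share a row or a column, including the case $\ell=k$.

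The observation pattern is summarized by
$$\nu_A=\frac1N\sum_i n_{i\bullet}^2,\qquad \nu_B=\frac1N\sum_j n_{\bullet j}^2,\qquad \delta=\max\Bigl(\max_i\frac{n_{i\bullet}}N,\ \max_j\frac{n_{\bullet j}}N\Bigr).$$
A maximum is at least an average, so none of $1/R$, $1/C$, $1/N$, $\nu_A/N$ and $\nu_B/N$ exceeds $\delta$. Owen's small parameter is therefore
$$\epsilon_N=\max\Bigl(\frac1R,\frac1C,\frac{\nu_A}N,\frac{\nu_B}N,\frac1{\nu_A},\frac1{\nu_B},\delta\Bigr)=\max\Bigl(\frac1{\nu_A},\frac1{\nu_B},\delta\Bigr).$$

2.1. *Random effect model.* The observation in cell $(i,j)$ is
$$\mu+a_i+b_j+\varepsilon_{ij},$$
where $\mu$ is fixed and the effects have mean zero and variances $\sigma^2_{A(i)}$, $\sigma^2_{B(j)}$ and $\sigma^2_{E(i,j)}$. The effects need only be mutually uncorrelated. Moments under this model carry the subscript RE. The covariance of $X_\ell$ and $X_k$ is
$$\Gamma_{\ell k}=A_{\ell k}\,\sigma^2_{A(I_\ell)}+B_{\ell k}\,\sigma^2_{B(J_\ell)}+1_{\ell=k}\,\sigma^2_{E(I_\ell,J_\ell)}.\tag{1}$$
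It is nonnegative, and it is zero unless $\ell$ and $k$ are neighbors.

Owen's condition on the variances is that
$$m_A\le\sigma^2_{A(i)}\le M_A,\qquad m_B\le\sigma^2_{B(j)}\le M_B,\qquad m_E\le\sigma^2_{E(i,j)}\le M_E,\tag{2}$$
for six positive finite constants that do not depend on $i$, $j$ or $N$. We write $M=M_A+M_B+M_E$.

2.2. *The sample mean.* The statistic of interest is $\hat\mu_x=N^{-1}\sum_\ell X_\ell$, and
$$V_{\mathrm{RE}}(\hat\mu_x)=\frac1{N^2}\sum_{\ell,k}\Gamma_{\ell k}.\tag{3}$$
We assume that this variance is positive, as it is under (2). The fraction of it that comes from the diagonal is
$$\rho=\sum_\ell\Gamma_{\ell\ell}\Big/\sum_{\ell,k}\Gamma_{\ell k}.$$

**3. Bootstrap weights.** Draw $R$ rows and $C$ columns uniformly with replacement, independently of each other and of the data. The bootstrap sample consists of the observations at their intersections, counted with multiplicity. If row $i$ is drawn $P_i$ times and column $j$ is drawn $Q_j$ times, then observation $\ell$ has weight
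$$W_\ell=P_{I_\ell}Q_{J_\ell}.$$
Moments under these draws carry the subscript PB. Let $T_x^*=\sum_\ell W_\ell X_\ell$, $N^*=\sum_\ell W_\ell$ and $\bar W=N^*/N$. The resampled mean is the ratio $\hat\mu_x^*=T_x^*/N^*$. The pigeonhole variance, defined in equation (6) of Owen (2007), is the delta method variance of this ratio,
$$\hat V_{\mathrm{PB}}(\hat\mu_x^*)=\frac1{N^2}E_{\mathrm{PB}}\bigl((T_x^*-\hat\mu_xN^*)^2\bigr).$$

LEMMA 1. *Let $G_{\ell k}=E_{\mathrm{PB}}((W_\ell-\bar W)(W_k-\bar W))$. Then for all $\ell$ and $k$,*
$$\bigl|G_{\ell k}-(A_{\ell k}+B_{\ell k}+1_{\ell=k})\bigr|\le8\delta.$$

PROOF. Put $\alpha=1-1/C$ and $\beta=1-1/R$. The multinomial counts have second moments $E_{\mathrm{PB}}(P_iP_{i'})=\beta+1_{i=i'}$ and $E_{\mathrm{PB}}(Q_jQ_{j'})=\alpha+1_{j=j'}$. Multiplying them gives
$$E_{\mathrm{PB}}(W_\ell W_k)=\alpha\beta+K_{\ell k},\qquad\text{where } K_{\ell k}=\alpha A_{\ell k}+\beta B_{\ell k}+1_{\ell=k}.\tag{4}$$
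Centering cancels the constant $\alpha\beta$ and leaves
$$G_{\ell k}=K_{\ell k}-\bar K_\ell-\bar K_k+\bar K,\tag{5}$$
where $\bar K_\ell=N^{-1}\sum_kK_{\ell k}=(\alpha n_{I_\ell\bullet}+\beta n_{\bullet J_\ell}+1)/N$ and $\bar K=N^{-1}\sum_\ell\bar K_\ell$. These averages lie in $[0,3\delta]$, so $|G_{\ell k}-K_{\ell k}|\le6\delta$. Replacing $\alpha$ and $\beta$ by $1$ changes $K_{\ell k}$ by at most $1/C+1/R\le2\delta$. □

**4. Variances.**

4.1. *Mean consistency.* The last assertion of the following theorem is Theorem 4 of Owen (2007).

THEOREM 1. *Under the random effects model, for every observation pattern,*
$$\left|\frac{E_{\mathrm{RE}}(\hat V_{\mathrm{PB}}(\hat\mu_x^*))}{V_{\mathrm{RE}}(\hat\mu_x)}-(1+2\rho)\right|\le8\delta.\tag{6}$$
*If* (2) *holds, then*
$$\frac{\bigl|E_{\mathrm{RE}}(\hat V_{\mathrm{PB}}(\hat\mu_x^*))-V_{\mathrm{RE}}(\hat\mu_x)\bigr|}{V_{\mathrm{RE}}(\hat\mu_x)}\le\Bigl(8+\frac{2M}{m_A+m_B}\Bigr)\epsilon_N.\tag{7}$$
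*In particular, the relative bias is $O(\epsilon_N)$ as $N\to\infty$ with $\epsilon_N\to0$.*

PROOF. We have $\hat\mu_xN^*=\bar W\sum_\ell X_\ell$, and the centered weights sum to zero. Hence
$$T_x^*-\hat\mu_xN^*=\sum_\ell(W_\ell-\bar W)(X_\ell-\mu).$$
Squaring and taking both expectations,
$$E_{\mathrm{RE}}(\hat V_{\mathrm{PB}}(\hat\mu_x^*))=\frac1{N^2}\sum_{\ell,k}G_{\ell k}\Gamma_{\ell k}.\tag{8}$$
Only neighbors contribute to this sum. By Lemma 1, $G_{\ell k}$ is within $8\delta$ of $1$ for distinct neighbors, and within $8\delta$ of $3$ for $\ell=k$. Since $\Gamma_{\ell k}\ge0$,
$$\Bigl|\sum_{\ell,k}G_{\ell k}\Gamma_{\ell k}-\sum_{\ell,k}\Gamma_{\ell k}-2\sum_\ell\Gamma_{\ell\ell}\Bigr|\le8\delta\sum_{\ell,k}\Gamma_{\ell k}.$$
Dividing by $\sum_{\ell,k}\Gamma_{\ell k}$ and using (3) gives (6).

Under (2), equation (1) gives $\sum_\ell\Gamma_{\ell\ell}\le NM$ and $\sum_{\ell,k}\Gamma_{\ell k}\ge N(\nu_Am_A+\nu_Bm_B)$. Therefore $0\le\rho\le M\epsilon_N/(m_A+m_B)$, and (7) follows. □

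4.2. *Exact coefficients.* Although Theorem 1 did not use it, the exact formula in Theorem 3 of Owen (2007) can be read off from (5). Let $Z_{ij}$ indicate that cell $(i,j)$ is observed, and put $\mu_{i\bullet}=N^{-1}\sum_jZ_{ij}n_{\bullet j}$ and $\mu_{\bullet j}=N^{-1}\sum_iZ_{ij}n_{i\bullet}$.

THEOREM 2. *Under the random effects model,*
$$E_{\mathrm{RE}}(\hat V_{\mathrm{PB}}(\hat\mu_x^*))=\frac1{N^2}\Bigl[\sum_i\sigma^2_{A(i)}\lambda_i^A+\sum_j\sigma^2_{B(j)}\lambda_j^B+\sum_{i,j}Z_{ij}\sigma^2_{E(i,j)}\lambda^E_{i,j}\Bigr],$$
*where, with $\alpha=1-1/C$ and $\beta=1-1/R$,*
$$\begin{aligned}
\lambda_i^A&=\alpha n_{i\bullet}^2\Bigl(1-\frac{2n_{i\bullet}}N+\frac{\nu_A}N\Bigr)+\beta\Bigl(n_{i\bullet}-2\mu_{i\bullet}n_{i\bullet}+\frac{\nu_Bn_{i\bullet}^2}N\Bigr)+n_{i\bullet}-\frac{n_{i\bullet}^2}N,\\
\lambda_j^B&=\beta n_{\bullet j}^2\Bigl(1-\frac{2n_{\bullet j}}N+\frac{\nu_B}N\Bigr)+\alpha\Bigl(n_{\bullet j}-2\mu_{\bullet j}n_{\bullet j}+\frac{\nu_An_{\bullet j}^2}N\Bigr)+n_{\bullet j}-\frac{n_{\bullet j}^2}N,\\
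\lambda_{i,j}^E&=\alpha\Bigl(1-\frac{2n_{i\bullet}}N+\frac{\nu_A}N\Bigr)+\beta\Bigl(1-\frac{2n_{\bullet j}}N+\frac{\nu_B}N\Bigr)+1-\frac1N.
\end{aligned}$$

PROOF. By (1) and (8), the coefficient of a variance component is the sum of $G_{\ell k}$ over all $\ell$ and $k$ in the corresponding row, column or cell. In (5) we have $\bar K=(\alpha\nu_A+\beta\nu_B+1)/N$. For row $i$, with $n=n_{i\bullet}$, the sum is thus
$$(\alpha n^2+\beta n+n)-2n\Bigl(\frac{\alpha n^2}N+\beta\mu_{i\bullet}+\frac nN\Bigr)+n^2\bar K=\lambda_i^A.$$
Columns follow by symmetry. For the cell $(i,j)$ holding observation $\ell$, the sum is $G_{\ell\ell}=\alpha+\beta+1-2\bar K_\ell+\bar K=\lambda^E_{i,j}$. □

Owen writes the term $n-n^2/N$ in the equivalent form $n(1-n/N)^2+n^2(N-n)/N^2$.

4.3. *Ratio estimation.* Owen (2007) and Owen and Eckles (2012) both analyze the delta method variance, as we have done. The display in Owen's Theorem 4 omits the hat from $\hat V_{\mathrm{PB}}$, and one may ask whether it also holds for the actual bootstrap variance of the ratio. It does. To define that variance, set $\hat\mu_x^*=\hat\mu_x$ when $N^*=0$.

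THEOREM 3. *Under the random effects model with the bounds* (2),
$$\frac{E_{\mathrm{RE}}(V_{\mathrm{PB}}(\hat\mu_x^*))}{V_{\mathrm{RE}}(\hat\mu_x)}=1+2\rho+O(\delta)=1+O(\epsilon_N),$$
*where the implied constants depend only on those in* (2).

The proof is in the Appendix. It uses the same entrywise comparison, together with a bound on the chance that $N^*$ is small.

**5. Discussion.**

5.1. *Size of the bias.* By (6), when $\delta\to0$ the pigeonhole variance is mean consistent if and only if $\rho\to0$. Under (2) it is then enough for one of $\nu_A$ and $\nu_B$ to diverge.

The bound is also informative at a fixed sample size. In the Netflix data analyzed by Owen (2007), the largest row or column holds 232,944 of the 100,480,507 ratings, so $8\delta<0.019$. For that pattern the expected pigeonhole variance is at least 98% of the true variance, whatever the variance components may be.

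5.2. *Other models.* The proof of (6) used only a common mean and nonnegative covariances confined to neighbors. Additivity of the effects played no role. If neighbors may be negatively correlated, then the same proof gives (6) with the right side multiplied by $\sum_{\ell,k}|\Gamma_{\ell k}|/\sum_{\ell,k}\Gamma_{\ell k}$. For vector responses, the results apply to each linear combination of the coordinates that meets the hypotheses.

5.3. *More factors.* The brevity of the proof does not come from having only two factors. Take $r$ factors and, as in Owen and Eckles (2012), products of independent weights with mean and variance $1$. Let $\delta$ be the largest fraction of the data at one level of one factor. If $\ell$ and $k$ agree in $s_{\ell k}$ factors, then $E(W_\ell W_k)=1+K_{\ell k}$ with $K_{\ell k}=2^{s_{\ell k}}-1$. This $K_{\ell k}$ counts the nonempty sets of factors on which the two observations agree, so $0\le\bar K_\ell\le(2^r-1)\delta$. For a common mean and $\Gamma_{\ell k}\ge0$, equations (5) and (8) put the expected delta method variance within $2(2^r-1)\delta\,V_{\mathrm{RE}}(\hat\mu_x)$ of $N^{-2}\sum_{\ell,k}(2^{s_{\ell k}}-1)\Gamma_{\ell k}$.

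## APPENDIX: PROOF OF THEOREM 3

Put $D=\bar W-1$ and $\tau=(\nu_A+\nu_B)/N$. Then $\tau\le2\delta$ and $V_{\mathrm{RE}}(\hat\mu_x)\ge\min(m_A,m_B)\,\tau$. We write $\|\cdot\|_p$ for the $L^p$ norm under bootstrap sampling. The factorial moments of $P_i$ and $Q_j$ are at most $1$, so any fixed moment of $P_i$, $Q_j$ or $W_\ell$ is $O(1)$. Also $E_{\mathrm{PB}}(W_\ell)=1$.

First we show that
$$E_{\mathrm{PB}}(D^4)=O(\tau^2).\tag{9}$$
For fixed $x_1,\dots,x_R$, the variable $\sum_i(P_i-1)x_i$ is a sum of $R$ independent uniform draws from the centered values $y_i=x_i-\bar x$. Its fourth moment is
$$\sum_iy_i^4+3\Bigl(1-\frac1R\Bigr)\Bigl(\sum_iy_i^2\Bigr)^2\le4\Bigl(\sum_ix_i^2\Bigr)^2,$$
and the same bound holds for columns. With $t_j=\sum_iZ_{ij}P_i$,
$$ND=\sum_i(P_i-1)n_{i\bullet}+\sum_j(Q_j-1)t_j.$$
The first sum has fourth moment at most $4(N\nu_A)^2$. Conditioning on the row draws, the second has fourth moment at most $4\|\sum_jt_j^2\|_2^2$. Minkowski's inequality gives $\|\sum_jt_j^2\|_2\le\sum_j\|t_j\|_4^2\le\|P_1\|_4^2\,N\nu_B$, and (9) follows.

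Next, let $H$ be either $W_\ell$ or $W_\ell W_k$. We claim that
$$E_{\mathrm{PB}}(HD)=\frac1N\sum_{h=1}^N\mathrm{Cov}_{\mathrm{PB}}(H,W_h)=O(\delta).\tag{10}$$
At most $4\delta N$ observations $h$ are neighbors of $\ell$ or $k$, and each has covariance $O(1)$. For any other $h$, expand $H$ as a sum of indicators of events that specify at most two row draws and two column draws. On such an event the specified draws miss row $I_h$ and column $J_h$, and the other draws are unconstrained. The conditional mean of $W_h$ is thus between $(1-2/R)(1-2/C)\ge1-4\delta$ and $1$. Hence $|\mathrm{Cov}_{\mathrm{PB}}(H,W_h)|\le4\delta E_{\mathrm{PB}}(H)$, which proves (10).

Now let $\phi=1/\bar W$ when $\bar W\ge1/2$, and $\phi=0$ otherwise. For $p=1,2$,
$$\phi^p=1-pD+O(D^2).$$
This is Taylor's theorem when $\bar W\ge1/2$. Otherwise it holds because $1/2<|D|\le1$. By (9), (10) and Cauchy–Schwarz,
$$E_{\mathrm{PB}}(H\phi^p)=E_{\mathrm{PB}}(H)+O(\delta)+O(\|H\|_2\|D\|_4^2)=E_{\mathrm{PB}}(H)+O(\delta).$$
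Combining this with (4) gives, uniformly in $\ell$ and $k$,
$$\mathrm{Cov}_{\mathrm{PB}}(\phi W_\ell,\phi W_k)=A_{\ell k}+B_{\ell k}+1_{\ell=k}+O(\delta).$$
Put $L=N^{-1}\sum_\ell\phi W_\ell(X_\ell-\mu)$. The proof of (6), with this covariance in place of $G_{\ell k}$, yields
$$E_{\mathrm{RE}}(V_{\mathrm{PB}}(L))=(1+2\rho+O(\delta))\,V_{\mathrm{RE}}(\hat\mu_x).\tag{11}$$

It remains to restore the event $\bar W<1/2$, whose probability is $q\le16E_{\mathrm{PB}}(D^4)=O(\tau^2)$. We have $\hat\mu_x^*-\mu=L+L'$, where $L'=(\hat\mu_x^*-\mu)1_{\bar W<1/2}$. Since $LL'=0$,
$$V_{\mathrm{PB}}(\hat\mu_x^*)-V_{\mathrm{PB}}(L)=V_{\mathrm{PB}}(L')-2E_{\mathrm{PB}}(L)E_{\mathrm{PB}}(L').\tag{12}$$
For fixed weights, $\hat\mu_x^*$ is a convex combination of the observations, so $E_{\mathrm{RE}}((\hat\mu_x^*-\mu)^2)\le M$. It follows that
$$E_{\mathrm{RE}}(V_{\mathrm{PB}}(L'))\le Mq,\qquad E_{\mathrm{RE}}\bigl((E_{\mathrm{PB}}L)^2\bigr)\le M,\qquad E_{\mathrm{RE}}\bigl((E_{\mathrm{PB}}L')^2\bigr)\le Mq^2,$$
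where the last bound uses $(E_{\mathrm{PB}}L')^2\le q\,E_{\mathrm{PB}}(L'^2)$. By Cauchy–Schwarz, the expectation of (12) has absolute value at most $3Mq=O(\tau^2)=O(\delta)V_{\mathrm{RE}}(\hat\mu_x)$. Together with (11) and the bound on $\rho$ from the proof of Theorem 1, this completes the proof. □

## REFERENCES

CAMERON, A. C., GELBACH, J. B. and MILLER, D. L. (2011). Robust inference with multiway clustering. *J. Bus. Econom. Statist.* **29** 238–249.

DAVEZIES, L., D'HAULTFŒUILLE, X. and GUYONVARCH, Y. (2018). Asymptotic results under multiway clustering. arXiv:1807.07925.

MCCULLAGH, P. (2000). Resampling and exchangeable arrays. *Bernoulli* **6** 285–301.

MENZEL, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* **89** 2143–2188.

OWEN, A. B. (2007). The pigeonhole bootstrap. *Ann. Appl. Statist.* **1** 386–411.

OWEN, A. B. and ECKLES, D. (2012). Bootstrapping data arrays of arbitrary order. *Ann. Appl. Statist.* **6** 895–927.

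YAP, L. (2024). Asymptotic theory for two-way clustering. arXiv:2301.03805.

YAP, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
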